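\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ac}{\alpha_c}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar{x}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{hyp}{Hypothesis}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Exact controllability of mean-field collective dynamics with time-varying weights: the critical control strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

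\begin{abstract}
We study a mean-field model of opinion dynamics in $\R^d$ in which a controller can only modify the agents' weights of influence, at a relative rate of at most $\alpha$, while conserving the total mass. The interaction function $a$ is positive, and the attraction $sa(s)$ decreases to zero at large distances. The states are the probability densities comparable to a fixed log-concave profile $e^{-I(|x|)}$, for instance a Gaussian. Under regularity assumptions on $a$ and $I$, we prove that every state can be steered exactly to every other in finite time if and only if
\[
\alpha>\ac:=\lim_{s\to\infty}s\,a(s)\,I'(s).
\]
For a Gaussian profile and a Gaussian kernel, $\ac=0$, so arbitrarily weak controls suffice. The same number governs consensus. Above $\ac$, any consensus value can be imposed, however late the control starts. Below $\ac$, a control that starts late enough can neither prevent consensus nor move it appreciably. If the total mass may vary, a finite threshold drops to zero. The transition for consensus values is also proved for large random finite populations.
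\end{abstract}

\section*{Introduction}

In opinion models of Hegselmann--Krause type \cite{HK}, each agent moves towards the others with an intensity that depends on their distance. McQuade, Piccoli and Pouradier Duteil \cite{MPP} added to each agent a weight of influence that evolves in time. Pouradier Duteil and Piccoli \cite{PP} then proposed to use these weights as the only means of control: the controller cannot move an opinion, and only decides who is listened to. They showed that the barycenter of $N$ agents can be brought close to any interior point of the initial convex hull, with a control bound that depends on the target and on the precision. They left open two questions: which targets can be achieved with a prescribed bound, and how the mean-field limit of the model can be controlled.

Mean-field limits with time-varying weights have since been justified in \cite{AP,P}, and Pogodaev and Staritsyn \cite{PS} studied optimal control of the resulting balance equations. Nugent, Gomes and Wolfram \cite{NGW} control each edge of a finite network separately, and reach a prescribed consensus when the edges can be changed fast enough. Controllability results for continuity equations, such as \cite{DMR,GPS}, use controls acting on the velocity field. We are not aware of an earlier controllability result for the full state of the mean-field equation under a fixed bound on the weight control.

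This paper addresses the two questions of \cite{PP} together, for populations with unbounded support. We consider densities that lie between two constant multiples of a profile $e^{-I(|x|)}$, and positive kernels whose attraction decays at infinity (Hypotheses \ref{hyp:a} and \ref{hyp:I}). Theorem \ref{th:exact} states that the set of states reachable with mass-conserving controls bounded by $\alpha$ is exactly this class of densities if and only if $\alpha>\ac$. For the standard Gaussian profile, $\ac=\lim s^2a(s)$. This is zero for the kernel $e^{-s^2}$ used in the simulations of \cite{PP}. For the kernel $(1+s^2)^{-\beta}$, it equals $0$ if $\beta>1$, $1$ if $\beta=1$, and $+\infty$ if $\frac12<\beta<1$.

The difficulty lies in the fixed bound. Near consensus, the interaction compresses the density at the rate $d\,a(0)$, which may be far larger than $\alpha$, so the control cannot compensate for the drift. It relies instead on the agents in the tail. Their weights are tiny, but the time they need to join the others is long, and during this time the weights can grow like $e^{\alpha t}$. The number $\ac$ is the rate at which these two effects balance.

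The proof follows the philosophy of Coron's return method \cite{C}, used for the Vlasov--Poisson system by Glass \cite{G}. We connect both the initial and the final state to an intermediate one around which control is easy, and we close the constructions by fixed points. Here the intermediate state is a very dilute population. The two halves need different arguments, because reversing time turns attraction into repulsion. As in \cite{PP}, we use exponential decay of weights to make the total influence of a group finite.

We then show that the threshold governs the bulk of the population as well as its tails. For $\alpha<\ac$, the uncontrolled system passes a point of no return, after which consensus near the initial barycenter is unavoidable (Theorem \ref{th:consensus}). This resembles the ``black hole'' found in \cite{PPT} for additive controls. The last two sections treat controls that change the total mass, and finite populations.

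\section{Control problems}

With the initial mass normalized to one, the controlled system of \cite{PP} reads
\begin{equation}\label{eq:N}
\dot x_i=\sum_{j=1}^N m_j\,\phi(x_j-x_i),\qquad \dot m_i=u_im_i,\qquad\text{where }\phi(z):=a(|z|)z .
\end{equation}
Its mean-field counterpart, in any dimension $d\ge1$, is
\begin{equation}\label{eq:mf}
\partial_t\mu+\dv(V[\mu]\mu)=u\mu,\qquad V[\mu](x):=\int\phi(y-x)\,d\mu(y).
\end{equation}
The following two hypotheses are in force throughout.

\begin{hyp}\label{hyp:a}
The function $a\in C^1([0,\infty))$ is positive. The attraction $f(s):=sa(s)$ is nonincreasing for large $s$, and $f(s)$ and $f'(s)$ tend to $0$ as $s\to\infty$.
\end{hyp}

\begin{hyp}\label{hyp:I}
The function $I\in C^1([0,\infty))$ is convex, with $I(0)=0$ and $I'>0$ on $(0,\infty)$. There is $q\ge1$ such that $I'(\theta s)/I'(s)\to\theta^{q-1}$ as $s\to\infty$, for all $\theta>0$. The limit
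\[
\ac:=\lim_{s\to\infty}f(s)I'(s)
\]
exists in $[0,\infty]$.
\end{hyp}

The model case is $I(s)=\kappa s^q$, for which $\ac=\kappa q\lim s^qa(s)$. We write $I(x)$ for $I(|x|)$, identify densities with measures, and take as state space
\[
\D:=\{\rho\text{ probability density on }\R^d\;|\;\log\rho+I\in L^\infty(\R^d)\}.
\]

\begin{definition}
Fix $\alpha>0$. A \emph{trajectory} is a weakly continuous curve of finite nonnegative measures that solves \eqref{eq:mf} in the sense of distributions, for some Borel function $u(t,x)$ with $|u|\le\alpha$. It is \emph{conservative} if all the $\mu_t$ are probability measures. A \emph{reversed trajectory} is defined in the same way, with $-V$ in place of $V$.
\end{definition}

A reversed trajectory, read backwards in time, is a trajectory. We study two problems.

\begin{problem}\label{pr:state}
Given $\rho_0\in\D$, determine the set $\mathcal R_\alpha(\rho_0)$ of the states $\mu_T$, $T\ge0$, reached by conservative trajectories starting from $\rho_0$.
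\end{problem}

\begin{problem}\label{pr:consensus}
Given $\rho_0\in\D$, and a time $t_0\ge0$ before which $u=0$, determine the points $x^*$ for which a conservative trajectory starting from $\rho_0$ converges to $\delta_{x^*}$.
\end{problem}

\paragraph{Notation.}
By Hypothesis \ref{hyp:a}, $\phi$ is $C^1$, and both $\phi$ and $D\phi$ vanish at infinity. We set
\[
\delta:=\sup f,\qquad \ell:=\sup\|D\phi\|,\qquad k:=\dv\phi,\qquad \underline a(s):=\min_{[0,s]}a .
\]
Then $k(0)=d\,a(0)>0$ and $\dv V[\mu]=-k*\mu$. Balls are closed, and $B_r$ is centered at the origin. The uniform probability density on a ball $B$ is $\nu_B$. For a measure, $|\mu|$ is the total variation norm, and
\[
\|\mu\|_*:=\int(1+|y|)^{q+1}d\mu(y).
\]
Weak convergence is tested against bounded continuous functions. On probability measures it is metrized by the norm $\|\cdot\|_\BL$, dual to the $1$-Lipschitz functions bounded by $1$.

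Hypothesis \ref{hyp:I} implies that $I'(s)\le C(1+s)^q$, that $I'(2s)\le C(1+I'(s))$, and that $I'(s+h)/I'(s)\to1$ uniformly for bounded $h$. Moreover, for every $\lambda>1$,
\begin{equation}\label{eq:shift}
I(s+h)\le\lambda I(s)+C_\lambda(1+h)^{q+1}\qquad(s,h\ge0).
\end{equation}
To see this, take $\theta>1$ with $\theta^q<\lambda$. If $s+h\le\theta s$, use $I(\theta s)/I(s)\to\theta^q$. Otherwise $s+h\le Ch$.

\paragraph{Lagrangian description.}
We label each agent by its initial opinion $\xi$. Let $X_t$ be the flow of $\pm V[\mu_t]$, where the minus sign always refers to the reversed dynamics. The method of characteristics gives $\mu_t=X_t\#m_t$, where $m_t=w_t\mu_0$, $w_t(\xi)=\exp\int_0^tu(s,X_s(\xi))\,ds$, and
\begin{equation}\label{eq:flow}
\partial_tX_t(\xi)=\pm\int\phi(X_t(\eta)-X_t(\xi))\,dm_t(\eta),\qquad X_0=\id .
\end{equation}
Conversely, weights with $w_0=1$ and $|\partial_tw|\le\alpha w$ determine a unique trajectory, by the next lemma. So the control can be prescribed agent by agent, as in \eqref{eq:N}.

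\begin{lemma}\label{lem:flow}
For every weakly continuous curve $m_t$ of finite nonnegative measures, \eqref{eq:flow} has a unique solution with $X_t-\id$ bounded and continuous. Each $X_t$ is a $C^1$ diffeomorphism. If $m^n$ are curves of probability measures and $m^n_t\rightharpoonup m_t$ for all $t$, then $X^n_t\to X_t$ and $(X^n_t)^{-1}\to X_t^{-1}$ uniformly on $\R^d$.
\end{lemma}

\begin{proof}
Existence and uniqueness follow by Picard iteration. The solution is the flow of the field $\pm V[X_t\#m_t]$, which is bounded in $C^1$. The functions $\eta\mapsto\phi(X_s(\eta)-x)$ are bounded and Lipschitz, uniformly in $x$ and $s\le t$. Hence
\[
\|X^n_t-X_t\|_\infty\le C\int_0^t\big(\|X^n_s-X_s\|_\infty+\|m^n_s-m_s\|_\BL\big)\,ds,
\]
and Gronwall's lemma applies. The inverses converge because $X_t^{-1}$ is Lipschitz.
\end{proof}

We will use the symmetry identity
\begin{equation}\label{eq:sym}
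-\int\nabla\Gamma\cdot V[\mu]\,d\mu=\frac12\iint a(|x-y|)\,(x-y)\cdot(\nabla\Gamma(x)-\nabla\Gamma(y))\,d\mu(x)\,d\mu(y),
\end{equation}
whose integrand is nonnegative when $\Gamma$ is convex. We also need a variant of the classical diameter estimate (see \cite{MPP}).

\begin{lemma}\label{lem:diam}
Let $X$ solve \eqref{eq:flow} with the plus sign and probability measures $m_t$. Let $P$ be compact, with $\diam X_{t_1}(P)\le D_1$ and $\int_{t_1}^{t_2}m_t(P^c)\,dt\le\Theta$. Then $\diam X_t(P)\le Ce^{-c(t-t_1)}$ on $[t_1,t_2]$, where $C,c>0$ depend only on $a$, $D_1$ and $\Theta$.
\end{lemma}

\begin{proof}
Let $x,x'$ realize the diameter $D$ of $X_t(P)$, and let $n=(x-x')/D$. For $y\in X_t(P)$ we have $n\cdot(y-x)\le0\le n\cdot(y-x')$, so
\[
n\cdot(\phi(y-x)-\phi(y-x'))\le-\underline a(D)D .
\]
For any other $y$, the left side is at most $\ell D$. Since $\underline a\le\ell$, we get $\dot D\le(2\ell\,m_t(P^c)-\underline a(D))D$ almost everywhere. The result follows with $C=D_1e^{2\ell\Theta}$ and $c=\underline a(C)$.
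\end{proof}

The number $\ac$ enters through the velocity field far from the population.

\begin{lemma}\label{lem:far}
(a) As $|x|\to\infty$, uniformly for bounded $y\in\R^d$ and $h\in\R$,
\[
I'(|x|+h)f(|x-y|)\to\ac,\qquad I'(|x|+h)\,\tfrac{x}{|x|}\cdot\phi(y-x)\to-\ac .
\]
(b) Let $\ac<\infty$. Then $I'(|x|)\,|V[\mu](x)|\le C\|\mu\|_*$ for all $x$ and all $\mu\ge0$. Moreover, $I'(|x|)\,|V[\mu](x)|\le\ac+o(1)$ as $|x|\to\infty$, uniformly over probability measures with $\|\mu\|_*\le M$, for any given $M$.
\end{lemma}

\begin{proof}
Part (a) follows from $I'(|x|+h)/I'(|x-y|)\to1$. For (b), if $|y|\le|x|/2$, then $I'(|x|)f(|x-y|)\le I'(2|x-y|)f(|x-y|)\le C$. Otherwise this product is at most $\delta I'(2|y|)$. In both cases it is at most $C(1+|y|)^q$, which gives the first claim. For the second, the region $|y|>r$ contributes at most $CM/r$, and (a) applies to the region $|y|\le r$.
\end{proof}

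\section{Control with mass conservation}\label{sec:cons}

Our main result solves Problem \ref{pr:state} above the critical strength, and shows that this strength is optimal.

\begin{theorem}\label{th:exact}
Assume Hypotheses \ref{hyp:a} and \ref{hyp:I}, and let $\rho_0\in\D$ and $\alpha>0$.
\begin{enumerate}
\item[(a)] If $\alpha>\ac$, then $\mathcal R_\alpha(\rho_0)=\D$.
\item[(b)] If $\alpha\le\ac$, then some elements of $\D$ do not belong to $\mathcal R_\alpha(\rho_0)$. If $\alpha<\ac$, no conservative trajectory starting from $\rho_0$ ever returns to $\rho_0$.
\end{enumerate}
\end{theorem}

\subsection{Evolution of the tails}

For a density $\rho$, let $\Lambda(\rho)$ be the essential upper limit of $\log\rho+I$ as $|x|\to\infty$.

\begin{prop}\label{prop:tail}
Let $\rho_t$ be a trajectory, not necessarily conservative, with $\log\rho_0+I\in L^\infty$. Then for $T>0$,
\begin{equation}\label{eq:tail}
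\Lambda(\rho_T)\le\Lambda(\rho_0)+\alpha T-\ac\int_0^T|\rho_t|\,dt .
\end{equation}
If $\ac<\infty$, then $\log\rho_T+I\in L^\infty$. This last statement also holds for reversed trajectories.
\end{prop}

\begin{proof}
Let $g_t=\log\rho_t+I$. From $\rho_t(X_t)\det DX_t=w_t\rho_0$ and Liouville's formula, for almost every $\xi$,
\[
g_T(X_T(\xi))-g_0(\xi)=\log w_T(\xi)\pm\int_0^T\big(\nabla I\cdot V[\rho_t]-\dv V[\rho_t]\big)(X_t(\xi))\,dt .
\]
Displacements are bounded on $[0,T]$, hence so is $\|\rho_t\|_*$. If $\ac<\infty$, the right side is bounded by Lemma \ref{lem:far}(b).

For \eqref{eq:tail}, take the plus sign and let $|\xi|\to\infty$. The divergence term tends to zero by dominated convergence. The quantity $\nabla I(x)\cdot\phi(y-x)$ is nonpositive when $|y|\le|x|$, and at most $\delta I'(|y|)$ otherwise. So Fatou's lemma and Lemma \ref{lem:far}(a) bound the upper limit of the other term by $-\ac\int_0^T|\rho_t|\,dt$.
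\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}(b)]
By \eqref{eq:tail}, $\Lambda(\rho_T)\le\Lambda(\rho_0)$, with strict inequality if $\alpha<\ac$. But $\Lambda$ is unbounded above on $\D$: multiply $\rho_0$ by a large constant outside a sufficiently large ball, and normalize.
\end{proof}

For the rest of this section we assume $\alpha>\ac$, and we fix
\[
\gamma:=\frac{\alpha-\ac}{10},\qquad \lambda>1\ \text{ such that }\ \lambda\ac<\ac+\gamma .
\]
By Proposition \ref{prop:tail}, conservative trajectories starting in $\D$ stay in $\D$, whether reversed or not.

\subsection{Flows driven by a fixed group of agents}

Let $K$ be a ball centered at the origin, and let $\rho_K$ be a bounded probability density supported in $K$. We consider solutions of \eqref{eq:flow} on $[0,T]$ for probability measures $m_t$ such that
\begin{equation}\label{eq:core}
\int_0^Tp(t)\,dt\le\Theta,\qquad p(t):=|m_t-\rho_K| .
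\end{equation}
With $\pi_t:=X_t\#\rho_K$, the velocity field is $\pm V[\pi_t]+U_t$, where $|U_t|\le\delta p(t)$ and $\|DU_t\|\le\ell p(t)$. In the next two lemmas, constants and error terms may depend on $K$, $\rho_K$ and $\Theta$. They are uniform over all curves $m$ satisfying \eqref{eq:core}, and constants do not depend on $T$.

The first lemma bounds how fast agents can arrive from the tail, and how much volumes can grow.

\begin{lemma}\label{lem:attr}
With the plus sign in \eqref{eq:flow}, for all $\xi\in\R^d$,
\[
I(\xi)\le I(|X_T(\xi)|+\delta\Theta)+(\ac+\gamma)T+C,\qquad \log\det DX_T(\xi)\le\gamma T+C .
\]
\end{lemma}

\begin{proof}
At a point $x$ of $X_t(K)$ of maximal norm, $x\cdot V[\pi_t](x)\le0$. So $X_t(K)$ stays in $B_{r_1}$, where $r_1$ is the radius of $K$ plus $\delta\Theta$.

Let $s(t)=|X_t(\xi)|+\delta\int_0^tp$, so that $\dot s\ge-|V[\pi_t](X_t(\xi))|$. By Lemma \ref{lem:far}(a), there is a constant $s_1$ such that $I'(s)\dot s\ge-(\ac+\gamma)$ whenever $s\ge s_1$. Integrating the derivative of $I(\max(s,s_1))$ gives the first inequality.

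Choose $r_2\ge r_1$ such that $|k|\le\gamma$ outside $B_{r_2-r_1}$. Until the first time $t_1$ at which $X_t(\xi)\in B_{r_2}$, if there is one, we have $\dv V[\pi_t](X_t(\xi))\le\gamma$. From $t_1$ on, Lemma \ref{lem:diam} applies to $P=K\cup\{\xi\}$ with $D_1=2r_2$. Since $k>0$ near the origin, $\dv V[\pi_t](X_t(\xi))\le0$ for $t\ge t_1+C$. In between, this divergence is at most $d\ell$. Liouville's formula gives the second inequality.
\end{proof}

The second lemma says that, under repulsion, the group disperses.

\begin{lemma}\label{lem:rep}
With the minus sign in \eqref{eq:flow}, $\int_0^T\|DV[\pi_t]\|_\infty\,dt=o(T)$ as $T\to\infty$. Consequently, $X_T$ and $X_T^{-1}$ have Lipschitz constants at most $e^{o(T)}$.
\end{lemma}

\begin{proof}
Let $P_t$ be the law of $x-y$ under $\pi_t\otimes\pi_t$, and let $\bar P_T=\frac1T\int_0^TP_t\,dt$. For every $r>0$,
\[
\|DV[\pi_t]\|_\infty\le\ell\sup_x\pi_t(x+B_r)+\sup_{|z|\ge r}\|D\phi(z)\|\le\ell\,P_t(B_{2r})^{1/2}+\sup_{|z|\ge r}\|D\phi(z)\| .
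\]
It therefore suffices to prove that $\bar P_T(B_r)\to0$ for every $r$. Note that $X_t(K)\subset K+B_{\delta t}$.

\emph{Step 1: velocities are small.} Let $W(z)=\int_0^{|z|}f$ and $\mathcal E(t)=\frac12\int W\,dP_t$. Since $\nabla W=\phi$,
\[
\dot{\mathcal E}=\int V[\pi_t]\cdot(V[\pi_t]-U_t)\,d\pi_t\ge\int|V[\pi_t]|^2d\pi_t-\delta^2p(t).
\]
As $f\to0$, we have $0\le W(z)=o(|z|)$, so $\mathcal E(T)=o(T)$. Thus $n(t):=\|V[\pi_t]\|_{L^2(\pi_t)}$ satisfies $\int_0^Tn^2\,dt=o(T)$.

\emph{Step 2: few pairs are at intermediate distances.} Fix $0<s<r$. Let $Q(x_0)$ be the $\pi_t\otimes\pi_t$-measure of the pairs $x,y\in x_0+B_{2r}$ with $|x-y|\ge s$. Apply \eqref{eq:sym} to $\Gamma(x)=(1+|x-x_0|^2)^{1/2}$. This function is convex, $1$-Lipschitz, and uniformly convex on $x_0+B_{2r}$. Since $a>0$, we obtain $Q(x_0)\le C_{s,r}\,n(t)$. Also $Q(x_0)\le\pi_t(x_0+B_{2r})^2$. Taking the geometric mean of these two bounds,
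\[
|B_r|\;P_t(s\le|z|\le r)\le\int Q(x_0)\,dx_0\le(C_{s,r}\,n(t))^{1/2}\,|B_{2r}| .
\]
By Step 1, $\bar P_T(s\le|z|\le r)\to0$.

\emph{Step 3: few pairs are at small distances.} By Liouville's formula and Jensen's inequality,
\[
T\int k\,d\bar P_T-d\ell\Theta\le\int\log\det DX_T\,d\rho_K\le\log\big(\|\rho_K\|_\infty\,|K+B_{\delta T}|\big)=o(T).
\]
Choose $s$ such that $k\ge k(0)/2$ on $B_s$. Together with Step 2, this gives, for every $r>s$,
\[
\tfrac12k(0)\,\bar P_T(B_s)\le o(1)+\sup_{|z|\ge r}|k(z)| .
\]
Since $r$ is arbitrary, $\bar P_T(B_s)\to0$. Step 2 completes the proof.
\end{proof}

\subsection{Transfer of influence}

We now hand over almost all the mass to agents that will be distributed like a given target at the final time. These agents affect the flow that selects them, so they are found by a fixed point.

\begin{prop}\label{prop:transfer}
Let $\rho_0\in\D$ and $\eps>0$.
\begin{enumerate}
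\item[(a)] Let $\nu$ be a probability density with $\nu\le Ce^{-\lambda I}$. A conservative trajectory leads from $\rho_0$ to some $\rho\in\D$ with $\rho\ge(1-\eps)\nu$ and $\|\rho\|_*\le\|\nu\|_*+1$.
\item[(b)] Let $L>0$. A conservative reversed trajectory leads from $\rho_0$ to some $\rho\in\D$ with $\rho\ge(1-\eps)\nu_B$, for some ball $B$ of radius $L$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the weights.} Choose a centered ball $K$ with $\rho_0(K)\ge\frac12$, and set
\[
\rho_K=\frac{\one_K\rho_0}{\rho_0(K)},\qquad b_t=e^{-\gamma t}\rho_0+(1-e^{-\gamma t})\rho_K .
\]
Then $|\partial_tb_t|\le\gamma b_t$ and $e^{-\gamma t}\rho_0\le b_t\le2\rho_0$. Let $T$ be large, and let
\[
S=(\log T)^2\ \text{ in case (a)},\qquad S=\frac{\gamma T}{\alpha+d\ell}\ \text{ in case (b)}.
\]
In both cases $\alpha S\le\gamma T$. Put $\alpha'=\alpha-\gamma$. For a probability measure $\sigma$, define
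\[
m_t=\frac{b_t+y(t)\sigma}{1+y(t)},\qquad y(t)=\omega(e^{\alpha't}-1),\qquad\omega=\frac{e^{\alpha'S}}{e^{\alpha'T}-1}.
\]
These are probability measures, with $m_0=\rho_0$ and $y(T)=e^{\alpha'S}$. We have $y(t)\le e^{\alpha'(t-T+S)}$ on $[0,T]$, and $y(t)\ge\frac12e^{\alpha'(t-T+S)}$ on $[T-S,T]$. Hence, with $\Theta=2/\gamma+2/\alpha'$,
\begin{equation}\label{eq:phases}
\int_0^{T-S}|m_t-\rho_K|\,dt\le\Theta,\qquad\int_{T-S}^T\frac{dt}{1+y(t)}\le\Theta .
\end{equation}

\emph{Step 2: the fixed point.} Let $X$ solve \eqref{eq:flow} for this curve, with the plus sign in case (a) and the minus sign in case (b). Set $\nu^\sigma=\nu$ in case (a). In case (b), set $\nu^\sigma=\nu_B$ with $B=X_T(0)+B_L$. By Lemma \ref{lem:flow}, the map $\sigma\mapsto X_T^{-1}\#\nu^\sigma$ is weakly continuous. Since $|X_T-\id|\le\delta T$, its values have first moments bounded by a constant $C_T$. The probability measures with first moment at most $C_T$ form a compact convex set, so Schauder's theorem provides a fixed point. It satisfies
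\begin{equation}\label{eq:sigma}
\sigma=(\nu^\sigma\circ X_T)\det DX_T,\qquad X_T\#m_T=\frac{X_T\#b_T+e^{\alpha'S}\nu^\sigma}{1+e^{\alpha'S}} .
\end{equation}
Now $\|X_T\#b_T\|_*\le2(1+\delta T)^{q+1}\|\rho_0\|_*=o(e^{\alpha'S})$. So the final state satisfies the required inequalities when $T$ is large.

\emph{Step 3: admissibility.} We will show that, for large $T$,
\begin{equation}\label{eq:goal}
\sigma\le e^{(\ac+3\gamma)T}\rho_0 .
\end{equation}
Assume this for now. Since $\omega\le2e^{-(\alpha-2\gamma)T}\le1$, we get $\omega\sigma\le2e^{-5\gamma T}\rho_0\le b_t$ on $[0,T]$. As $\dot y=\alpha'(y+\omega)$, it follows that
\[
-\gamma\le\partial_t\log(b_t+y\sigma)\le\gamma+\alpha',\qquad 0\le\partial_t\log(1+y)\le\alpha' .
\]
Thus $|\partial_t\log m_t|\le\alpha$, and $X_t\#m_t$ is a conservative trajectory, reversed in case (b).

\emph{Step 4: proof of \eqref{eq:goal} in case (a).} Apply Lemma \ref{lem:attr} on $[0,T-S]$. On $[T-S,T]$, bound the speed by $\delta$ and the divergence by $d\ell$. With \eqref{eq:shift}, this gives
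\[
I(\xi)\le\lambda I(X_T(\xi))+(\ac+\gamma)T+C(1+S)^{q+1},\qquad\log\det DX_T(\xi)\le\gamma T+C(1+S).
\]
By \eqref{eq:sigma}, $\log(\sigma/\rho_0)\le C+I(\xi)-\lambda I(X_T(\xi))+\log\det DX_T(\xi)\le(\ac+2\gamma)T+o(T)$.

\emph{Step 5: proof of \eqref{eq:goal} in case (b).} The compact set $P=X_T^{-1}(B)$ contains the origin and carries $\sigma$. Read backwards from $T$ to $T-S$, the dynamics are attractive, and $m_t(P^c)\le1/(1+y(t))$. By \eqref{eq:phases} and Lemma \ref{lem:diam}, $\diam X_{T-S}(P)\le Ce^{-cS}$, with $C,c$ independent of $T$. Lemma \ref{lem:rep}, applied on $[0,T-S]$, then gives
\[
\diam P\le e^{-cS+o(T)},\qquad\det DX_T\le e^{d\ell S+o(T)}\le e^{\gamma T+o(T)} .
\]
Since $S$ is proportional to $T$, we have $P\subset B_1$ for large $T$. On $B_1$ the density $\rho_0$ is bounded below, so \eqref{eq:sigma} implies \eqref{eq:goal}.
\end{proof}

\subsection{Exact control to a dilute state}

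The intermediate state will be almost uniform on a large ball. We first choose the radius of this ball.

\begin{lemma}\label{lem:ball}
There exist $L,J>0$ and $0<\eps\le\gamma/(10\alpha)$ such that the following holds for every ball $B$ of radius $L$.
\begin{enumerate}
\item[(i)] For every probability measure $\mu\ge(1-8\eps)\nu_B$, the field $V[\mu]$ points strictly inwards on $\partial B$, and $|\dv V[\mu]|\le\gamma$ and $J|V[\mu]|\le\gamma$ on $\R^d$.
\item[(ii)] The function $\Phi:=|B|^{-1}e^{-J\dist(\cdot,B)}$ satisfies $\int_{B^c}\Phi\le\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_L$ be the mean of $f(|z|)$ over $B_L$, which tends to $0$ as $L\to\infty$. Let $x\in\partial B$, with inner normal $n$. By symmetry $V[\nu_B](x)=vn$, with $v$ independent of $x$. The ball $B-x$ lies in $\{z\cdot n\ge0\}$ and contains $\{z\in B_L\,|\,z\cdot n\ge|z|/2\}$. Hence $v\ge c_df_L>0$.

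The least nonincreasing majorant $F$ of $f$ coincides with $f$ for large $s$. The integral of $F(|z|)$ over a ball of radius $L$ is largest when the ball is centered at the origin. Therefore $\|V[\nu_B]\|_\infty\le Cf_L\le C_1v$, with constants independent of $L\ge1$. In particular $v\to0$. Also $\|k*\nu_B\|_\infty\to0$, because $k$ vanishes at infinity.

Set $\eps=v/(32\delta)$ and $J=\gamma/((C_1+1)v)$. If $\mu$ is as in (i), then $|\mu-\nu_B|\le16\eps$. So $|V[\mu]-V[\nu_B]|\le v/2$ and $|\dv V[\mu]|\le\|k*\nu_B\|_\infty+16d\ell\eps$. This gives (i), and the bound on $\eps$, for large $L$. Finally,
\[
\int_{B^c}\Phi=d\int_0^\infty(1+s)^{d-1}e^{-JLs}ds\le\frac{d}{JL-d+1}=O(v/L),
\]
which is less than $\eps$ for large $L$.
\end{proof}

We fix these $L$, $J$ and $\eps$. Given a ball $B$ of radius $L$, a radius $R$ with $B\subset B_R$, and $c\ge0$, define
\[
\Psi:=e^{-(I(\cdot)-I(R))_+},\qquad G_c:=\Phi\,\Psi^\lambda+c\,\Psi .
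\]
Then $\nu_B\le G_0\le\Phi$, with equality on $B$, and $G_0\le Ce^{-\lambda I}$. For $c>0$, the density $G_c/\!\int G_c$ belongs to $\D$.

\begin{prop}\label{prop:local}
Let $B$ be a ball of radius $L$, and let $M_1>0$. There exists $R$, with $B\subset B_R$, such that the following holds for every $\rho\in\D$ with $\|\rho\|_*\le M_1$, and for all $c>0$ small enough in terms of $\rho$.
\begin{enumerate}
\item[(a)] If $\rho\ge(1-2\eps)G_0$ on $\R^d$, a conservative trajectory leads from $\rho$ to $G_c/\!\int G_c$.
\item[(b)] If $\rho\ge(1-2\eps)G_0$ on $B$, a conservative reversed trajectory leads from $\rho$ to $G_c/\!\int G_c$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: constants.} Set
\[
M=2\Big(\|\Phi\|_*+1+M_1\sup_{t\ge0}e^{-4\gamma t}(1+\delta t)^{q+1}\Big).
\]
Let $\mathcal M$ be the set of probability measures with $\mu\ge(1-8\eps)\nu_B$ and $\|\mu\|_*\le M$. It is convex and weakly compact. By Lemma \ref{lem:far}(b), we can choose $R$ such that $B\subset B_R$, and $\lambda I'(|x|)|V[\mu](x)|\le\ac+\gamma$ for $|x|\ge R$ and $\mu\in\mathcal M$.

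Let $c>0$ satisfy $c\|\Psi\|_*\le\eps$ and $c\Psi\le\eps\rho$, and write $G=G_c$. Then $\int G\le1+2\eps$ and $\int_{B^c}G\le2\eps$. The function $G$ is locally Lipschitz, with $|\nabla G|\le(J+\lambda I'(|x|)\one_{|x|>R})G$. By Lemma \ref{lem:ball}, for all $\mu\in\mathcal M$,
\begin{equation}\label{eq:hold}
|\dv(V[\mu]G)|\le\big(2\gamma+(\ac+\gamma)\one_{|x|>R}\big)G .
\end{equation}

Let $E=\R^d$ in case (a), and $E=B$ in case (b). Writing $\rho=(1-\eps)\rho+\eps\rho$, we see that $\rho\ge(1-3\eps)G$ on $E$. Decompose
\[
\rho=Gh_0+r_0,\qquad h_0=\min(1,\rho/G),\qquad r_0=(\rho-G)_+ .
\]
Then $h_0\ge1-3\eps$ on $E$, and hence $|r_0|\le3\eps$. Since $\rho\in\D$ and $c>0$, there is a constant $H$ with $h_0\ge1/H$ and $r_0\le HG$.

We will raise $h_0$ to $1$ and remove $r_0$. With $\alpha''=\ac+4\gamma$ and $\omega=1/(e^{\alpha''T}-1)$, set
\[
h_t=\min(1,e^{\gamma t}h_0),\qquad\zeta(t)=\omega\,(e^{\alpha''(T-t)}-1).
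\]
Then $\zeta(0)=1$, $\zeta(T)=0$, $0\le\zeta\le e^{-\alpha''t}$ and $-\dot\zeta=\alpha''(\zeta+\omega)$. Fix $T$ so large that
\begin{equation}\label{eq:T}
e^{\gamma T}\ge H,\qquad\alpha''\omega H^2e^{(\ac+3\gamma)T}\le\gamma .
\end{equation}

\emph{Step 2: the linear problem.} Let $\mathcal K$ be the set of curves $[0,T]\to\mathcal M$ that are $(\delta+\alpha)$-Lipschitz for $\|\cdot\|_\BL$. It is convex, and compact by Ascoli's theorem. For $\mu\in\mathcal K$, let $X_t$ be the flow of $\pm V[\mu_t]$, with the minus sign in case (b). Define
\[
g_t=G\cdot(h_t\circ X_t^{-1}),\qquad r_t=X_t\#r_0,\qquad\tilde\mu_t=g_t+\zeta(t)r_t,\qquad\hat\mu_t=\tilde\mu_t/|\tilde\mu_t| .
\]
Then $\hat\mu_0=\rho$ and $\hat\mu_T=G/\!\int G$.

We check that $\hat\mu_t\in\mathcal M$. We have $X_t^{-1}(B)\subset E$. In case (b), this holds because $-V[\mu_t]$ points strictly outwards on $\partial B$. Therefore $\tilde\mu_t\ge(1-3\eps)\nu_B$ and $\frac12\le|\tilde\mu_t|\le1+5\eps$, so $\hat\mu_t\ge(1-8\eps)\nu_B$. Moreover,
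\[
\|\tilde\mu_t\|_*\le\|G\|_*+\zeta(t)(1+\delta t)^{q+1}\|\rho\|_*\le M/2 .
\]

Next we bound the source term
\[
\Sigma:=\partial_t\tilde\mu_t\pm\dv(V[\mu_t]\tilde\mu_t)=\pm\dv(V[\mu_t]G)\,(h_t\circ X_t^{-1})+G\cdot((\partial_th_t)\circ X_t^{-1})+\dot\zeta\,r_t .
\]
By \eqref{eq:hold}, for almost every label, $G(X_t)\det DX_t$ has logarithmic derivative at least $-(\ac+3\gamma)$. Hence $r_t\le He^{(\ac+3\gamma)t}G$, and \eqref{eq:T} gives $\alpha''\omega r_t\le\gamma g_t$. Consequently,
\[
|\Sigma|\le\big(4\gamma+(\ac+\gamma)\one_{|x|>R}\big)g_t+\alpha''\zeta r_t\le(\ac+5\gamma)\tilde\mu_t .
\]
Integrating the first of these two bounds,
\[
\Big|\frac{d}{dt}|\tilde\mu_t|\Big|\le4\gamma|\tilde\mu_t|+2\alpha\eps+3\alpha\eps\le5\gamma|\tilde\mu_t| .
\]
It follows that
\begin{equation}\label{eq:linear}
\partial_t\hat\mu_t\pm\dv(V[\mu_t]\hat\mu_t)=u\hat\mu_t,\qquad|u|\le\ac+10\gamma=\alpha .
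\end{equation}
In particular $\hat\mu\in\mathcal K$.

\emph{Step 3: the fixed point.} If $\mu^n\to\mu$ in $\mathcal K$, the fields $V[\mu^n_t]$ and their divergences converge uniformly, because $\phi$ and $k$ are bounded and uniformly continuous. So the flows and their Jacobians converge uniformly. For $\psi\in C_c(\R^d)$,
\[
\int\psi\,d\tilde\mu_t=\int\big[(\psi G)(X_t)\,\det DX_t\;h_t+\zeta(t)\,\psi(X_t)\,r_0\big]\,d\xi .
\]
This formula and the moment bound show that $\hat\mu^n_t\rightharpoonup\hat\mu_t$ for each $t$. The convergence is uniform in $t$ by the Lipschitz bound. By Schauder's theorem, $\mu\mapsto\hat\mu$ has a fixed point. By \eqref{eq:linear}, it is the required trajectory.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exact}(a)]
Proposition \ref{prop:tail} gives $\mathcal R_\alpha(\rho_0)\subset\D$. Conversely, let $\rho_1\in\D$, and take $L,J,\eps$ from Lemma \ref{lem:ball}.

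By Proposition \ref{prop:transfer}(b), a conservative reversed trajectory leads from $\rho_1$ to some $\rho^-\in\D$ with $\rho^-\ge(1-\eps)\nu_B$, where $B$ has radius $L$. Let $R$ be given by Proposition \ref{prop:local} for this ball and for $M_1=\max(\|\rho^-\|_*,\|\Phi\|_*+1)$.

Apply Proposition \ref{prop:transfer}(a) to $\nu=G_0/\!\int G_0$, which satisfies $(1-\eps)G_0\le\nu\le G_0\le\Phi$. We obtain a conservative trajectory from $\rho_0$ to some $\rho^+\in\D$ with $\rho^+\ge(1-2\eps)G_0$ and $\|\rho^+\|_*\le M_1$.

Choose $c>0$ small enough for both $\rho^+$ and $\rho^-$, and apply the two parts of Proposition \ref{prop:local}. Reading the reversed trajectories backwards, we obtain a conservative trajectory
\[
\rho_0\ \longrightarrow\ \rho^+\ \longrightarrow\ G_c\big/\!\textstyle\int G_c\ \longrightarrow\ \rho^-\ \longrightarrow\ \rho_1 .\qedhere
\]
\end{proof}

\begin{remark}
The set $\D$ is dense in $L^1$ among all probability densities, and weakly dense among all probability measures. So for $\alpha>\ac$, every distribution of opinions can be approached with the same bound $\alpha$.
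\end{remark}

\section{Control of the consensus value}

The obstruction in Theorem \ref{th:exact}(b) concerns the far tail of the density, and one might expect it to be harmless for the bulk of the population. The next result shows that it is not, and that Problem \ref{pr:consensus} has the same threshold.

\begin{theorem}\label{th:consensus}
Assume Hypotheses \ref{hyp:a} and \ref{hyp:I}.
\begin{enumerate}
\item[(a)] Let $\alpha>\ac$ and $\rho_0\in\D$. For all $t_0\ge0$ and $x^*\in\R^d$, there is a conservative trajectory starting from $\rho_0$, with $u=0$ on $[0,t_0]$, such that $\int|x-x^*|^2d\mu_t\to0$.
\item[(b)] Let $0<\alpha<\ac$, $\theta\in(\alpha/\ac,1)$, $M\ge1$ and $\eps\in(0,1)$. There exist $t_0,C,c>0$ with the following property. Let $\mu_0$ be a probability measure with $\int e^{\theta I}d\mu_0\le M$, and let $\bx$ be its barycenter. Along every conservative trajectory starting from $\mu_0$ with $u=0$ on $[0,t_0]$, all agents converge to a common point of $\bx+B_\eps$, and
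\[
\mu_t(|x-\bx|>\eps)\le Ce^{-ct}\le\eps\qquad\text{for all }t\ge t_0 .
\]
\end{enumerate}
Every $\rho_0\in\D$ satisfies the moment condition in (b) for some $M$.
\end{theorem}

\begin{proof}
We first consider an uncontrolled solution with finite moments. By \eqref{eq:sym}, its barycenter is constant and its fourth moment is nonincreasing. For every $r>0$, its variance $\mathcal V$ satisfies
\[
\dot{\mathcal V}=-\iint a(|x-y|)|x-y|^2d\mu_t\,d\mu_t\le-\underline a(r)\,(2\mathcal V-Cr^{-2}).
\]
Hence $\mathcal V\to0$.

For (a), the uncontrolled state at time $t_0$ belongs to $\D$. By Theorem \ref{th:exact}, we can steer it to an element of $\D$ with barycenter $x^*$, such as the average of $e^{-I}/\!\int e^{-I}$ and $\nu_{2x^*+B_1}$. We then switch the control off.

We turn to (b), where constants never depend on $\mu_0$ or on the control. Fix $\alpha/\theta<\kappa_1<\kappa_2<\ac$, and let $P_t=\{\xi\,|\,I(\xi)\le\kappa_1t\}$. Since $w_t\le e^{\alpha t}$, every trajectory satisfies
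\begin{equation}\label{eq:outside}
m_t(P_t^c)\le Me^{-(\theta\kappa_1-\alpha)t}.
\end{equation}

\emph{Step 1: the uncontrolled solution.} Apply \eqref{eq:sym} to the convex function $\Gamma(x)=I(\sqrt{1+|x|^2})$. It shows that $\int\Gamma\,d\mu_t$ is nonincreasing, and therefore bounded by $CM$. So $\mu_t(B_r)\ge\frac12$ for a fixed $r$ and all $t$. By Lemma \ref{lem:far}(a), and since $\phi$ vanishes at infinity, the integrand in \eqref{eq:sym} is at least $\kappa_2$ when $|y|\le r$ and $|x|>L$, provided $L$ is large. We also take $L\ge|\bx|+1$. Then $-\frac{d}{dt}\int\Gamma\,d\mu_t\ge\frac{\kappa_2}{4}\mu_t(B_L^c)$, and so
\[
\int_0^\infty\mu_t(B_L^c)\,dt\le\Theta_0
\]
for a constant $\Theta_0$. Set $\Theta=\Theta_0+1$.

\emph{Step 2: a conditional estimate.} Consider a conservative trajectory and a time $T$ such that
\begin{equation}\label{eq:boot}
\int_0^T\mu_t(B_L^c)\,dt\le\Theta .
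\end{equation}
We claim that
\begin{equation}\label{eq:absorb}
\diam X_T(P_T)+|V[\mu_T](X_T(0))|\le Ce^{-cT}.
\end{equation}
Let $\mu'_t$ be obtained from $\mu_t$ by moving the mass outside $B_L$ to the origin. Then $|V[\mu_t]-V[\mu'_t]|\le2\delta\mu_t(B_L^c)$. For $\xi\in P_T$, let
\[
s(t)=|X_t(\xi)|-2\delta\int_0^t\mu_\tau(B_L^c)\,d\tau .
\]
The derivative $\dot s$ is at most the radial component of $V[\mu'_t]$ at $X_t(\xi)$. By Lemma \ref{lem:far}(a), there is a constant $s_1>0$ such that $I'(s)\dot s\le-\kappa_2$ whenever $s\ge s_1$. As $I(s(0))\le\kappa_1T$, we get $s(t_1)\le s_1$ at the time $t_1=\kappa_1T/\kappa_2$. Thus $X_{t_1}(P_T)\subset B_{s_1+2\delta\Theta}$.

By \eqref{eq:outside}, Lemma \ref{lem:diam} applies to $P_T$ on $[t_1,T]$, which bounds the first term in \eqref{eq:absorb}. The second term is at most $\ell\diam X_T(P_T)+\delta\,m_T(P_T^c)$. This proves the claim.

\emph{Step 3: conclusion.} The uncontrolled solution satisfies \eqref{eq:boot} for all $T$. By \eqref{eq:absorb}, its agent $X_t(0)$ converges at a uniform exponential rate. The limit is $\bx$, by \eqref{eq:outside}, \eqref{eq:absorb} and $\mathcal V\to0$.

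Now let the control vanish on $[0,t_0]$, and let $T^*>t_0$ be the supremum of the times satisfying \eqref{eq:boot}. By \eqref{eq:absorb}, for $t_0\le t<T^*$ the set $X_t(P_t)$ lies within $Ce^{-ct_0}$ of $\bx$. If $t_0$ is large, it lies in $\bx+B_\eps\subset B_L$, and \eqref{eq:outside} gives $\int_0^{T^*}\mu_t(B_L^c)\,dt\le\Theta_0+\frac12$. Hence $T^*=\infty$. Since the sets $P_t$ exhaust $\R^d$, the conclusions follow from \eqref{eq:outside} and \eqref{eq:absorb}.
\end{proof}

\section{Control with mass variation}

In the simulations of \cite{PP}, controls that may change the total mass perform better than conservative ones. In the present setting, this freedom removes any finite threshold. Let $\D_+=\{m\rho\;|\;m>0,\ \rho\in\D\}$.

\begin{theorem}\label{th:var}
Assume Hypotheses \ref{hyp:a} and \ref{hyp:I}, and let $\alpha>0$ and $\rho_0\in\D_+$. If $\ac<\infty$, the set of states reached from $\rho_0$ by trajectories with no constraint on the mass is exactly $\D_+$. If $\ac=\infty$, no such trajectory belongs to $\D_+$ at any positive time.
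\end{theorem}

\begin{proof}
Proposition \ref{prop:tail} gives the last statement, and the invariance of $\D_+$ when $\ac<\infty$. In that case, let $\rho_1\in\D_+$, and choose $0<m<\min(|\rho_0|,|\rho_1|)$ with $m\ac<\alpha$. The control $u\equiv-\alpha$ leads from $\rho_0$ to a state $m\rho_0'$ with $\rho_0'\in\D$. For the reversed dynamics, it leads from $\rho_1$ to a state $m\rho_1'$ with $\rho_1'\in\D$.

A curve $m\mu_t$ is a trajectory for the kernel $a$ exactly when $\mu_t$ is a trajectory for the kernel $ma$. The critical strength of $ma$ is $m\ac<\alpha$. So Theorem \ref{th:exact} connects $m\rho_0'$ to $m\rho_1'$.
\end{proof}

\section{Large finite populations}

We return to System \eqref{eq:N}. Let $x_1^0,x_2^0,\dots$ be independent with law $\rho_0\in\D$, and let $m_i^0=1/N$. Denote by $\mathcal C_N(t_0)$ the set of consensus values that can be obtained with controls that vanish on $[0,t_0]$ and satisfy $|u_i|\le\alpha$ and $\sum_im_iu_i=0$.

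\begin{theorem}\label{th:N}
Assume Hypotheses \ref{hyp:a} and \ref{hyp:I}, and let $\bx$ be the barycenter of $\rho_0$.
\begin{enumerate}
\item[(a)] If $\alpha>\ac$, then for all $t_0\ge0$ and $x^*\in\R^d$, almost surely $\dist(x^*,\mathcal C_N(t_0))\to0$ as $N\to\infty$.
\item[(b)] If $0<\alpha<\ac$, then for every $\eps>0$ there is a deterministic $t_0$ such that, almost surely, $\mathcal C_N(t_0)\subset\bx+B_\eps$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
The initial opinions are almost surely distinct, and they remain distinct. So $\sum_im_i(t)\delta_{x_i(t)}$ is a conservative trajectory. By the law of large numbers, its initial barycenter tends to $\bx$, and $\frac1N\sum_ie^{\theta I(x_i^0)}\le1+\int e^{\theta I}\rho_0$ for large $N$, for any fixed $\theta<1$. Thus (b) follows from Theorem \ref{th:consensus}(b).

For (a), fix $\alpha'\in(\ac,\alpha)$. As in the proof of Theorem \ref{th:consensus}(a), take a conservative trajectory with bound $\alpha'$, uncontrolled on $[0,t_0]$, whose barycenter at some time $T\ge t_0$ is $x^*$. Let $w_t$ be its weights. Take a partition $(\tau_j)$ of $[0,T]$ that contains $t_0$, set
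\[
m_i(\tau_j)=\frac{w_{\tau_j}(x_i^0)}{\sum_{l=1}^Nw_{\tau_j}(x_l^0)},
\]
and interpolate linearly in time. These weights have sum one and are constant on $[0,t_0]$. Since $\frac1N\sum_lw_{\tau_j}(x_l^0)\to1$, on a step of length $h$ we have $|\dot m_i|/m_i\le(e^{\alpha'h}-1)/h+o(1)$ as $N\to\infty$. This is less than $\alpha$ if the partition is fine and $N$ is large.

Let $N\to\infty$, and then refine the partition. The measures $\sum_im_i(t)\delta_{x_i^0}$ converge weakly to $w_t\rho_0$ for every $t$, so the flows converge uniformly by Lemma \ref{lem:flow}. With the law of large numbers, $\sum_im_i(T)x_i(T)$ tends to $\int X_T\,w_T\,\rho_0=x^*$. After time $T$ we set $u=0$, and the agents converge to their barycenter.
\end{proof}

\section*{Conclusion}

For positive kernels with decaying attraction, and populations comparable to a profile $e^{-I}$ as in Hypothesis \ref{hyp:I}, the number $\ac=\lim sa(s)I'(s)$ separates two regimes. Above it, mass-conserving control of the weights makes the mean-field equation exactly controllable on $\D$, and any consensus value can be imposed. Below it, exact controllability fails, and a controller who starts late enough can barely affect the consensus. When $\ac$ is finite, this obstruction is due entirely to the conservation of mass.

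Several questions remain. We have not described the reachable set for $\alpha\le\ac$, nor the consensus values available at $\alpha=\ac$ or to a subcritical controller who starts immediately. Our controls act on the whole population, and the proof gives no useful bound on the control time. Finally, the positive results rely on the unbounded support of the population. For compactly supported data, the contraction of the convex hull noted in \cite{MPP,PP} rules out global controllability, and we do not determine the achievable targets in that case.

\end{document}
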